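# PAC Bandits with Risk Constraints: Short Proofs of the Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of (David *et al.* 2018), the sample complexity of finding a nearly best sub-Gaussian arm under a quantile constraint. The upper bound is read off from three conditions that hold whenever an arm is pulled, without quantile concentration or a classification of the arms. The lower bound follows by tilting one arm in two opposite directions and applying the Cauchy–Schwarz inequality, without maximal inequalities or relative entropy. Our lower bound has better constants than the original. The upper bound is false as printed: its sample bound needs a factor of 2, and the algorithm's time limit must be raised. We prove it with these corrections and show that both are necessary. No algorithm can reduce the factor of 2.

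## 1 Introduction

In the *PAC bandit* problem, a learner samples from $K$ unknown distributions until it can name, with confidence $1-\delta$, one whose mean is nearly the largest (Even-Dar *et al.* 2006; Mannor and Tsitsiklis 2004). The *risk-constrained* version of (David *et al.* 2018) also requires a given quantile of the chosen arm to be at least a threshold $\beta$. The main result of that paper is an upper bound for an optimistic algorithm (their Theorem 5), accompanied by a lower bound (their Theorem 2). We prove both.

The original proof of the upper bound, which is the only one we know, rests on a concentration lemma for empirical quantiles whose proof is omitted. It introduces four quantile events, analyzes six cases, and regroups them into three more. Later papers on constrained identification (Katz-Samuels and Scott 2019; Hou *et al.* 2022; Cai and Kandasamy 2025) study different algorithms, of LUCB type.

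The original proof of the lower bound follows (Mannor and Tsitsiklis 2004) and controls a likelihood ratio with four applications of Kolmogorov's inequality. The standard shortcut today is the transportation lemma (Kaufmann *et al.* 2016). Its streamlined proof (Garivier *et al.* 2019) uses the chain rule for relative entropy, here needed at a stopping time, and the data-processing inequality. One must then estimate a binary divergence. Another derivation of the lemma appears in (Degenne and Serré 2026). Our argument uses none of these steps.

Our contributions are as follows.

1) We reduce the lower bound to one chain of inequalities (Section 3). We construct two likelihood ratios whose product depends only on the number of pulls, so there are no fluctuations to control. Bounding the sample size at a distribution lying between two others is an idea found in (Hoeffding 1960), and the Cauchy–Schwarz step is the usual bound on the Bhattacharyya affinity. The identity $(1+s)(1-s)=1-s^2$ also appears in (Mannor and Tsitsiklis 2004), where it pairs heads with tails and leaves an excess that must be estimated.

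2) We prove the upper bound by one argument that applies to every arm (Section 4). We use the standard rewriting of a quantile constraint as a probability constraint, and the optimism argument of (Auer *et al.* 2002; Audibert *et al.* 2010). A pulled arm has the best index, is eligible, and has not passed the stopping test. These three facts give the three terms of the bound.

3) We show that our corrections to the printed upper bound are forced (Proposition 4). Neither proof depends on this proposition.

## 2 Problem Formulation

There are $K\ge2$ arms. Arm $k$ yields i.i.d. rewards with law $\nu_k$, mean $\mu_k$ and CDF $F_k$. It is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\lambda(X-\mu_k)}\le e^{\lambda^2\sigma^2/2}$ for $X\sim\nu_k$ and all real $\lambda$. Fix $\alpha,\epsilon_\mu,\epsilon_\rho,\delta\in(0,1)$ and $\beta\in\mathbb R$.

**Definition 1.** *For real $\tau$, let $\rho_k(\tau)=\inf\{x: F_k(x)\ge1-\tau\}$, with $\inf\emptyset=\infty$. Arm $k$ is feasible if $\rho_k(\alpha)\ge\beta$, and approximately feasible if $\rho_k(\alpha-\epsilon_\rho)\ge\beta$.*

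For the problem to be defined, every instance must have a feasible arm. Let $k^*$ be a feasible arm of largest mean $\mu^*$, and let $\mu'$ be the largest mean of an approximately feasible arm. The set $\mathcal K^*$ consists of the approximately feasible arms with mean at least $\mu^*-\epsilon_\mu$. An algorithm is *$(\epsilon_\mu,\epsilon_\rho,\delta)$-correct* if it stops and returns an arm of $\mathcal K^*$ with probability at least $1-\delta$. We write $T_k$ for the number of samples it draws from arm $k$, and $T=\sum_kT_k$.

With $x_+=\max\{x,0\}$ and $p_k=\nu_k((-\infty,\beta))$, the gaps are
$$\Delta_k^*=(\mu^*-\mu_k)_+,\qquad \Delta_k'=(\mu'-\mu_k)_+,\qquad \Delta_{k,\beta}=p_k-(1-\alpha).$$
The original paper writes $F_k(\beta)$ for $p_k$. The two agree unless there is an atom at $\beta$. In that case $p_k$ is the right quantity, since a point mass at $\beta$ is feasible and must not receive a positive risk gap.

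The inequality $\rho_k(\tau)\ge\beta$ says exactly that $F_k(x)<1-\tau$ for all $x<\beta$. Hence
$$k\text{ feasible}\ \Rightarrow\ \Delta_{k,\beta}\le0,\qquad\qquad \Delta_{k,\beta}<\epsilon\ \Rightarrow\ \rho_k(\alpha-\epsilon)\ge\beta\quad(\epsilon\ge0).\tag{1}$$

## 3 Lower Bound

In this section $\epsilon_\mu<1/32$ and $1/16<\beta<1/8$, as in the original theorem. Call an instance *regular* if

- every arm has a density on $[0,1]$ bounded by 2,
- the means differ by at most $1/32$, and
- every arm with $\Delta_{k,\beta}>0$ satisfies $1/64<p_k<3(1-\alpha)$.

Regular instances exist for every $\alpha$: take all arms uniform on $[1/2,1]$.

The hard instances of (David *et al.* 2018) are also regular. Their densities take the values $a_k,\,2-a_k,\,b_k,\,2-b_k,\,2-a_k,\,a_k$ between the consecutive points $0,\frac18,\frac14,\frac12,\frac34,\frac78,1$, where $a_k,b_k\in(\frac14,\frac34)$. Thus $\mu_k=(9-b_k)/16$ and $1/64<p_k=a_k\beta<3p_{k^*}\le3(1-\alpha)$.

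**Theorem 2.** *Let $\delta<1/4$ and $M_k=\max\{5\epsilon_\mu+4\Delta'_k,\ 16\Delta_{k,\beta}\}$. If an algorithm is $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct on all instances supported in $[0,1]$, then on every regular instance*
$$\mathbb E[T]\ \ge\ \min_{k'}\sum_{k\ne k'}\frac{\ln(1/(4\delta))}{58\,M_k^2}.$$

This implies Theorem 2 of (David *et al.* 2018), which has $9\delta$, $900$ and $|\Delta_{k,\beta}|$ in place of $4\delta$, $58$ and $\Delta_{k,\beta}$, and also subtracts $K$.

*Proof.* Assume $\mathbb E[T]<\infty$. Let $k'$ be the most likely output and fix $k\ne k'$. The event $B$ that the algorithm stops and returns an arm other than $k$ has $\mathbb P(B)\ge1/2$.

Let $x_0$ be a median of $\nu_k$. Put $\xi(x)=-1$ for $x<x_0$ and $\xi(x)=1$ otherwise. With $s=\min\{4M_k,2/3\}$, define two probability laws by
$$d\nu_k^\pm=(1\pm s\xi)\,d\nu_k .$$
Let $\mathbb P^\pm$ be the law of the run when $\nu_k$ is replaced by $\nu_k^\pm$.

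We first check that $k$ is the only correct answer under $\mathbb P^+$. The density bound gives $x_0\ge1/4>\beta$, so $\nu_k^+$ has mass $(1-s)p_k$ below $\beta$. This is less than $1-\alpha$: that is clear if $\Delta_{k,\beta}\le0$, and otherwise regularity gives $sp_k>\Delta_{k,\beta}$ for either value of $s$. So $\nu_k^+$ is feasible by (1). Using the density bound again, and $\Delta_k'+\epsilon_\mu<1/16$, its mean exceeds $\mu_k$ by
$$s\int|x-x_0|\,d\nu_k\ \ge\ s\int_0^{1/4}(1-4u)\,du=\frac s8\ >\ \Delta_k'+\epsilon_\mu .$$
Its mean is therefore above $\mu'+\epsilon_\mu$, which rules out every other arm. Hence $\mathbb P^+(B)\le\delta$.

Now let $Z^\pm=\prod_{i\le T_k}(1\pm s\xi(X_i))$, where the $X_i$ are the samples drawn from arm $k$. For each $t$, these are the likelihood ratios of the $t$-round history on $\{T=t\}$. Summing over $t$ gives $\mathbb P^\pm(B)=\mathbb E[Z^\pm\mathbf 1_B]$. Since $\xi^2=1$, every run satisfies
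$$Z^+Z^-=(1-s^2)^{T_k}.$$
Therefore
$$\tfrac12(1-s^2)^{\mathbb E[T_k]}\le\mathbb E\big[(1-s^2)^{T_k/2}\mathbf 1_B\big]=\mathbb E\big[\sqrt{Z^+Z^-}\,\mathbf 1_B\big]\le\sqrt{\mathbb P^+(B)\,\mathbb P^-(B)}\le\sqrt\delta.\tag{2}$$
The first step is Jensen's inequality conditional on $B$, with $\mathbb P(B)\ge1/2$ and $\mathbb E[T_k\mid B]\le2\mathbb E[T_k]$. The next inequality is Cauchy–Schwarz.

Finally, $-\ln(1-s^2)\le s^2/(1-s^2)\le\frac95s^2\le29M_k^2$. Taking logarithms in (2) gives $\mathbb E[T_k]\ge\ln(1/(4\delta))/(58M_k^2)$, and we sum over $k\ne k'$. □

## 4 Algorithm

We keep the parameters of (David *et al.* 2018):
$$A=\frac{2\sigma^2}{\epsilon_\mu^2}+\frac4{\epsilon_\rho^2},\qquad \ell=\ln\frac{6K^2A}\delta,\qquad H=3KA\ell,\qquad L=\ln\frac{6HK}\delta,$$
$$f_\mu(n)=\sqrt{2\sigma^2L/n},\qquad f_\rho(n)=\sqrt{2L/n}.$$
We also keep their complexity terms, in which division by zero gives $\infty$:
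$$C_k=\min\left[\Big(\frac{2\sigma}{\Delta_k^*}\Big)^2,\ \Big(\frac2{(\Delta_{k,\beta})_+}\Big)^2,\ \max\Big\{\Big(\frac{2\sigma}{\epsilon_\mu}\Big)^2,\Big(\frac2{(\epsilon_\rho-\Delta_{k,\beta})_+}\Big)^2\Big\}\right].$$

Think of each arm's rewards as drawn in advance. Let $\hat\mu_k(n)$ be the average of the first $n$ rewards of arm $k$, and let $\hat p_k(n)$ be the fraction of them strictly below $\beta$. Put
$$U_k(n)=\hat\mu_k(n)+f_\mu(n),\qquad \hat\Delta_k(n)=\hat p_k(n)-(1-\alpha).$$
The original algorithm uses the empirical quantile $\hat\rho_k(\tau)$ only to ask whether $\hat\rho_k(\tau)\ge\beta$, which is equivalent to $\hat p_k<1-\tau$. Algorithm 1 is therefore the original algorithm, with its time limit raised from $H$ to $5H$.

> **Algorithm 1** (RiskAverse-UCB-m-best, with time limit $5H$)
>
> Sample each arm once. With $N_k$ denoting the current number of samples of arm $k$, repeat:
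>
> 1. Call $k$ *eligible* if $\hat\Delta_k(N_k)<f_\rho(N_k)$. If no arm is eligible, return any arm.
> 2. Select an eligible arm $k$ with the largest index $U_k(N_k)$. Sample it and update $N_k$.
> 3. Return $k$ if at least $5H$ samples have been drawn in all, or if it passes the *test*
> $$f_\mu(N_k)\le\epsilon_\mu/2\quad\text{and}\quad\hat\Delta_k(N_k)+f_\rho(N_k)<\epsilon_\rho .$$

**Theorem 3.** *Let the arms be $\sigma$-sub-Gaussian, with $\sigma>0$. With probability at least $1-\delta$, Algorithm 1 returns an arm of $\mathcal K^*$ after drawing at most $\lceil2C_kL\rceil$ samples from each arm $k$. In particular, it is $(\epsilon_\mu,\epsilon_\rho,\delta)$-correct with sample complexity at most $\sum_k\lceil2C_kL\rceil$.*

*Proof.* **Constants.** One of $\Delta_{k,\beta}$ and $\epsilon_\rho-\Delta_{k,\beta}$ is at least $\epsilon_\rho/2$, so $C_k\le4A$. Since $A,\ell>4$, we have $H>96$ and $4<L=\ell+\ln(3\ell)\le7\ell/4$. Hence
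$$\lceil2C_kL\rceil\le m:=\lceil8AL\rceil<15A\ell=5H/K.\tag{3}$$
Passing the test requires $f_\mu\le\epsilon_\mu/2$ and $f_\rho<2$, so it takes at least $n_0:=\lceil L\max\{8\sigma^2/\epsilon_\mu^2,\,1/2\}\rceil\ge3$ samples.

**The good event.** Let $\mathcal E$ be the event that, for all $k$ and all $n\le m$,
$$|\hat\mu_k(n)-\mu_k|<f_\mu(n),\qquad|\hat\Delta_k(n)-\Delta_{k,\beta}|<f_\rho(n),\qquad U_k(n_0-1)<\mu_k+\epsilon_\mu .$$
By the Chernoff bound, a one-sided deviation of $\hat\mu_k(n)$ of size at least $x$ has probability at most $e^{-nx^2/(2\sigma^2)}$. For $\hat p_k(n)$ the bound is $e^{-2nx^2}$ (Hoeffding 1963). So for given $k$ and $n$, the first two conditions fail with total probability at most $2e^{-L}+2e^{-4L}\le2.1e^{-L}$.

Failure of the third condition needs a deviation of at least
$$2f_\mu(n_0)-f_\mu(n_0-1)=\big(2\sqrt{1-1/n_0}-1\big)f_\mu(n_0-1)\ge\sqrt{1-2/n_0}\;f_\mu(n_0-1),$$
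by concavity of the square root. This has probability at most $e^{-L+2L/n_0}\le e^{4-L}$. As $m<2.5H$ and $H>96$,
$$\mathbb P(\mathcal E^c)\le Ke^{-L}(2.1m+e^4)\le\frac{\delta}{6H}(5.25H+55)<\delta .$$
From now on, assume $\mathcal E$.

**Sample counts.** Consider a round that starts with all counts at most $m$. By (1), arm $k^*$ is eligible, and its index exceeds $\mu^*$. So some arm $k$ is selected, and if it has $n$ samples so far, then
$$U_k(n)>\mu^*.\tag{4}$$
Arm $k$ is also eligible. Moreover it fails the test at $n$ samples, since either $n=1<n_0$ or it was tested after its $n$th sample. These three facts give, respectively,
$$\Delta_k^*<2f_\mu(n),\qquad\Delta_{k,\beta}<2f_\rho(n),\qquad\big[\ \epsilon_\mu<2f_\mu(n)\ \text{ or }\ \epsilon_\rho-\Delta_{k,\beta}<2f_\rho(n)\ \big].\tag{5}$$
Solved for $n$, (5) says exactly that $n<2C_kL$. By induction, $N_k\le\lceil2C_kL\rceil\le m$ for every arm throughout the run. By (3) the time limit is never reached, so the run ends with an arm passing the test.

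**Correctness.** Let $k$ be that arm. It satisfies $\Delta_{k,\beta}<\hat\Delta_k(N_k)+f_\rho(N_k)<\epsilon_\rho$, so it is approximately feasible by (1). It has at least $n_0$ samples, so it was selected when it had $n_0-1$. Then (4) gives $\mu^*<U_k(n_0-1)<\mu_k+\epsilon_\mu$. Hence $k\in\mathcal K^*$. □

Theorem 5 of (David *et al.* 2018) is printed with time limit $H$ and with $C_kL$ in place of $2C_kL$. Rounding up is plainly needed, since every arm is sampled once however small $C_k$ is. The other two corrections are needed as well.

**Proposition 4.** *(a) With time limit $H$, there is an instance on which the algorithm always returns an arm outside $\mathcal K^*$.*

*(b) Let $0<c<2$. For $K=2$ and all sufficiently small $\delta$, no algorithm satisfies Theorem 3 with $\lceil cC_kL\rceil$ in place of $\lceil2C_kL\rceil$.*

*Proof.* (a) Take $K=5$ and $\sigma$ large, with four point masses at $\beta+1+\Delta$ and one at $\beta+1$. All five are feasible and always eligible. Write $\lceil H\rceil=4n+j$ with $2\le j\le5$, and choose $\Delta$ so that
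$$f_\mu(n)<f_\mu(j-1)-\Delta<f_\mu(n-1).$$
For large $\sigma$ we have $\Delta>\epsilon_\mu$, so the fifth arm is not in $\mathcal K^*$. The indices are deterministic and decreasing, so this arm receives its $j$th sample just after the other four reach $n$ samples each. That happens in round $\lceil H\rceil$. No arm has passed the test by then, because $j\le n<H/4=15A\ell/4<8\sigma^2L/\epsilon_\mu^2$ for large $\sigma$. The fifth arm is therefore returned.

(b) Choose $\Delta>0$ so that $d=\Delta+2\epsilon_\mu$ satisfies $cd^2<2\Delta^2$. Let arm 1 be $\mathcal N(\mu,\sigma^2)$. Let arm 2 be either $\mathcal N(\mu-\Delta,\sigma^2)$ or $\mathcal N(\mu+2\epsilon_\mu,\sigma^2)$, with $\mu$ so large that all three laws are feasible. Put $n=\lceil4c\sigma^2L/\Delta^2\rceil$.

The event that arm 1 is returned with $T_2\le n$ would have probability at least $1-\delta$ in the first instance and at most $\delta$ in the second. It defines a randomized test based on $n$ samples of arm 2. By the Neyman–Pearson lemma, the two error probabilities of any such test sum to at least $2\Phi(-d\sqrt n/(2\sigma))$, where $\Phi$ is the standard normal CDF. Since $L\sim\ln(1/\delta)$ as $\delta\to0$,
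$$\delta\ \ge\ \Phi\big(-d\sqrt n/(2\sigma)\big)=\delta^{\,cd^2/(2\Delta^2)+o(1)}.$$
This is false for small $\delta$. □

## 5 Discussion and Concluding Remarks

The number $n_0$ and the third condition in $\mathcal E$ are needed only because the original algorithm draws a sample between selecting an arm and testing it. If the selected arm is tested before it is sampled, both can be deleted, since (4) then gives $\Delta_k^*<2f_\mu(n)\le\epsilon_\mu$ for the returned arm. In that variant one may also take $f_\rho(n)=\sqrt{L/n}$, because $2e^{-2L}\le0.1e^{-L}$. The two risk terms then have exactly their printed constants, and the factor of 2 remains only on the terms involving $\sigma$.

The argument (2) is less general than the transportation lemma. It relies on being free to choose an alternative whose likelihood ratio is $1\pm s$ according to a fair coin. The sub-Gaussian model allows this choice, but the Gaussian model does not. We have therefore not treated the separate lower bound for Gaussian arms (Theorem 3 of David *et al.* 2018).
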